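\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,bm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\I{\mathbf I}
\def\J{\mathbf J}
\def\D{\mathbf D}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\tv{\mathbf t}
\def\thetav{\bm{\theta}}
\def\etav{\bm{\eta}}
\def\xiv{\bm{\xi}}
\def\deltav{\bm{\delta}}
\def\muv{\bm{\mu}}
\def\vol{\operatorname{vol}}

\title{Sharp degree thresholds for ML estimation\\ in directed weighted graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We consider directed graphs with independent edge-weights from a minimal
two-parameter exponential family, where one parameter belongs to the sender
and the other to the receiver. For every such family and compact parameter
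range, we determine how large the degrees must be for ML estimation to work
on all graphs. The answer is governed by an explicit exponent
$p^*\in(2,\infty]$. With $n$ parameters and minimum degree $n^\kappa$, the
threshold is $\kappa=1/(p^*+1)$ for uniform consistency and
$\kappa=2/(p^*+2)$ for asymptotic normality. So the ML estimate can be
inconsistent although every parameter enters polynomially many observations
and the normalized information matrix is well conditioned. A reweighting
algorithm is consistent for every $\kappa>0$. For beta-distributed weights
$p^*=\infty$, but if the weights are restricted to three levels, the
thresholds come arbitrarily close to $1/3$ and $1/2$. We also prove that
$1/3$ and $1/2$ are the thresholds of the Rasch model with three or more
categories on expander graphs, whereas polylogarithmic degrees are known to
suffice for two categories.

\noindent
\textbf{Keywords}: exponential family, ML estimation, incidental parameters,
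beta-distribution, Rasch model

\noindent
\textit{MSC2020}: 62F12, 62F10, 05C80.

\section{Introduction}\label{intro}

Random graph models with a parameter at each vertex are fitted to a single
observed graph, so the number of parameters grows with the sample. The basic
question is whether the ML estimate recovers all of them at the same time.
When every pair of vertices is observed, this is known for the Rasch model,
the $\beta$-model, and their weighted and directed versions,
see~\cite{Haberman,Chatterjee,Hillar,Yan}. Often, however, observations are
made only along the edges of a given graph, called the \textit{design}.
Linear models on general designs are treated in~\cite{Jochmans}. For binary
observations, general designs were handled recently in~\cite{Han,YangMa}.

\begin{proposition}[Theorem 3.1 of~\cite{YangMa}]\label{known}
Consider the Bradley--Terry model with bounded, centered scores on an
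$n$-vertex graph whose Laplacian has second smallest eigenvalue
$\lambda_2\ge C\ln n$. With probability $1-O(n^{-10})$, the ML estimate exists
and its largest coordinate error is $O(\ln^{3/2}n/\sqrt{\lambda_2})$.
\end{proposition}

On bipartite graphs this is the binary Rasch model. Thus, on a well-connected
design, polylogarithmically many observations per parameter are enough,
however uneven the degrees are. It is natural to expect the same whenever the
information matrix, normalized by the degrees, is well conditioned. We show
that this is false, and we find the law that holds instead.

In the above models an edge depends only on the sum or difference of two
scalar parameters. Bolla, Elbanna and Mala~\cite{Bolla} proposed a model of a
different kind, in which the weight of the edge $i\to j$ is beta-distributed
with parameters $a_i$ and $b_j$. Here the two endpoints control different
canonical parameters, and the normalized information matrix is well
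conditioned on every design. They proved existence and uniqueness of the ML
estimate, and convergence of an iteration, but did not study consistency.
Their convergence proof rests on the following property of the digamma
function $\psi$.

\begin{proposition}[Lemma 2 of~\cite{Bolla}]\label{digamma}
For $a,b>0$ we have $1/\psi'(a+b)>1/\psi'(a)+1/\psi'(b)$.
\end{proposition}

This inequality turns out to have a statistical meaning. A vertex of degree
$d$ passes a bias of order $1/d$ to its neighbors, as is known since Neyman
and Scott~\cite{Neyman}. The bias then travels through the design, and on each
edge it can be multiplied by almost a regression coefficient.
Proposition~\ref{digamma} implies that products of these coefficients stay
bounded in the beta model. In other families they can grow exponentially, and
then a design with $n$ vertices can turn the bias $1/d$ into about
$$
 \frac1d\left(\frac nd\right)^{1/p^*}
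$$
at individual vertices. We compute $p^*$ and prove matching upper and lower
bounds. The same effect occurs in Rasch's model with at least three response
categories~\cite{Rasch,Andersen}, so Proposition~\ref{known} has no analogue
there.

That the bias of an M-estimate can be large in some direction of a
high-dimensional parameter space was known for unbalanced
regression~\cite{Huber,Mammen}. The issue here is how much of it can reach a
single coordinate. Our second order expansion is of the classical
type~\cite{Cox}, used for two-way models in~\cite{Fernandez}. The remaining
ideas have counterparts for elliptic equations. The number $p^*$ resembles the
exponent of Meyers~\cite{Meyers}, and the upper bound uses test functions as
in~\cite{Cialdea}. Our self-similar designs are in the spirit of staircase
laminates~\cite{Astala}, and the difference between two and three categories
parallels De Giorgi's example for systems~\cite{DeGiorgi}. No result of that
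theory is needed.

The paper is arranged in the following way. Section~\ref{model} defines the
models and states the main theorem. Section~\ref{algorithm} gives an algorithm
that is consistent below the threshold. Section~\ref{application} treats the
beta and Rasch models. The information matrix is studied in Appendix A, and
the ML estimate is expanded in Appendix B. The proofs of the two threshold
theorems are completed in Appendices C and D.

We remark that the parameters range over compact sets throughout, and that the
thresholds refer to the worst design of a given minimum degree. We do not
decide what happens exactly at the thresholds.

\section{Random graph models with sender and receiver parameters}\label{model}

An \textit{$(n,d)$-design} is a simple bipartite graph $G=(V,E)$ of senders
and receivers, with at most $n$ vertices and all degrees $d_v\ge d$. A
directed graph becomes a design if each vertex is split into a sender and a
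receiver. The weights $w_{ij}$ $(ij\in E)$ are independent, with densities
\begin{equation}\label{family}
 \exp\left[a_i\,t_1(w)+b_j\,t_2(w)-Z(a_i,b_j)\right]
\end{equation}
with respect to a fixed measure. By a \textit{scalar model} we mean a minimal
two-parameter family~(\ref{family}) together with nondegenerate compact
intervals $A\ni a_i$ and $B\ni b_j$, such that $A\times B$ lies in the interior
of the canonical parameter space. The model of~\cite{Bolla} has $t_1=\ln w$
and $t_2=\ln(1-w)$. The positive constants $c,C$, and those implicit in
$O(\cdot)$ and $\asymp$, never depend on $n$, $d$, the design or the true
parameter vector.

Collect the parameters in $\thetav=(\theta_v)_{v\in V}$. The canonical
sufficient statistic $\tv$ consists of the sums of $t_1$ over the edges at
each sender and the sums of $t_2$ over the edges at each receiver. Let
$\I=\operatorname{Cov}\tv$ be the information matrix, and put
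$$
 \xiv=\tv-\E\tv,\qquad \etav=\I^{-1}\xiv .
$$
The ML estimate $\hat\thetav$ is the solution of $\E_{\hat\thetav}\tv=\tv$. It
is unique if it exists, and it is not constrained to $A$ and $B$. The vector
$\etav$ is the usual linear approximation of $\hat\thetav-\thetav$.

To define the exponent, regard $A$ and $B$ as disjoint. A \textit{step} is an
ordered pair $(\vartheta,\vartheta')$ with one element in $A$ and the other in
$B$. Under the corresponding distribution~(\ref{family}), let $\alpha$ and
$\alpha'$ be the variances of the statistics multiplying $\vartheta$ and
$\vartheta'$, and let $\gamma$ be the absolute value of their covariance. Put
$$
 \beta=\gamma/\alpha,\qquad r=\gamma/\sqrt{\alpha\alpha'} .
$$
These are the absolute regression and correlation coefficients. By
compactness, $r\le r_0$ for some $r_0\in(0,1)$.

A \textit{cycle} is a periodic sequence $(\vartheta_k,s_k)$ in which each
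$(\vartheta_k,\vartheta_{k+1})$ is a step and $0<s_k<\beta_k$. With
$\tau_k=s_k/\beta_k$, let
\begin{equation}\label{h}
 h_k=\frac{\alpha_k'-\gamma_ks_k}{s_k(\gamma_k-\alpha_ks_k)}
    =\frac{r_k^{-2}-\tau_k}{\tau_k(1-\tau_k)}\ge r_0^{-2}.
\end{equation}
The cycle is \textit{amplifying} if $\prod s_k>1$, and then its
\textit{exponent} is
\begin{equation}\label{p}
 p=2+\frac{\sum\ln h_k}{\sum\ln s_k},
\end{equation}
where sums and products run over one period. Let $p^*$ be the infimum of these
exponents, with $p^*=\infty$ if no cycle is amplifying. Since $\beta$ is
bounded, (\ref{h}) gives $p^*>2$. Note that $p^*<\infty$ if and only if the
product of the $\beta$'s exceeds 1 along some closed walk of steps. For a
closed walk of two steps this product is $r^2<1$, so at least four steps are
needed.

\begin{theorem}\label{t1}
Fix a scalar model, $0<\kappa<1$ and $\varepsilon>0$. Let $n\to\infty$, and put
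$$
 d=\lceil n^\kappa\rceil,\qquad \zeta=\frac{1-\kappa}{p^*}-\kappa .
$$
\begin{itemize}
\item[(i)] If $\zeta<0$, then with probability tending to 1, uniformly over
all $(n,d)$-designs and parameters, $\hat\thetav$ exists and
$$
 \|\hat\thetav-\thetav-\etav\|_\infty\le n^{\zeta+\varepsilon},\qquad
 \|\etav\|_\infty\le C\sqrt{\ln n/d}.
$$
\item[(ii)] If $\zeta>-\kappa/2$, then there are $(n,d)$-designs, parameters,
and nonempty sets $S$ of vertices of degree $O(d)$ such that, with probability
tending to 1, $\hat\thetav$ exists and
$$
 |\hat\theta_v-\theta_v|\ge c\min\{1,n^{\zeta-\varepsilon}\}
$$
for at least half of the vertices $v\in S$.
\end{itemize}
\end{theorem}
The proof is given in Appendix C.

Consequently, the ML estimate is uniformly consistent on all designs if
$\kappa>1/(p^*+1)$, and it is inconsistent on some designs if
$\kappa<1/(p^*+1)$.

Further, let $v$ have degree $O(d)$. Then $\eta_v$ has variance
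$(\I^{-1})_{vv}\asymp1/d$, and it is a linear combination of the independent
edge statistics with coefficients $O(1/d)$, see~(\ref{green}). So it is
asymptotically normal by Lyapunov's theorem. As $\zeta<-\kappa/2$ means
$\kappa>2/(p^*+2)$, in this range
$$
 (\hat\theta_v-\theta_v)\big/\sqrt{(\I^{-1})_{vv}}\ \to\ \mathcal N(0,1)
$$
in distribution on all designs. By (ii), this fails on some designs if
$\kappa<2/(p^*+2)$.

\section{Reweighting algorithm to estimate the parameters}\label{algorithm}

Below the threshold the data still determine the parameters. To show this, we
estimate each parameter by a short sequence of weighted likelihood problems.
Weights adapted to the design were used in~\cite{Orecchia} for another
purpose. Here they ensure that an error is passed on only $O(\sqrt{\ln n})$
times.

Let $R=e^{\sqrt{\ln n}}$ and $L=\lceil2\sqrt{\ln n}\,\rceil$. Fix a vertex
$o$, and let $\nu_0$ be the unit mass at $o$. For $k=0,\dots,L-1$ put
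$$
 \rho_k(u,v)=\frac{\nu_k(u)}{d_u}\quad(u\sim v),\qquad
 \bar\nu_k(v)=\sum_{u\sim v}\rho_k(u,v).
$$
Call $v$ \textit{heavy} at stage $k$ if $\bar\nu_k(v)>R^{-k-1}$, and
\textit{light} otherwise. Let $\nu_{k+1}$ be the restriction of $\bar\nu_k$ to
the light vertices. Then $\nu_k\le R^{-k}$, the total mass of $\nu_k$ is at
most 1, and $\nu_k$ and $\bar\nu_k$ live on opposite sides of the design.

Let $\ell_{uv}(z_u,z_v)$ be the log-likelihood of the edge $uv$, where each
$z_v$ ranges over its interval $A$ or $B$. Start from any such vector
$\z^{(L)}$. For $k=L-1,\dots,0$, let $\z^{(k)}$ maximize the concave function
\begin{equation}\label{weighted}
 \sum_u\sum_{v\sim u}\rho_k(u,v)\,\ell_{uv}(z_u,z_v).
\end{equation}
The \textit{free} variables are those of the heavy vertices and of the support
of $\nu_k$. The others are held at their values in $\z^{(k+1)}$. The estimate
of $\theta_o$ is $\tilde\theta_o=z^{(0)}_o$.

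\begin{theorem}\label{t2}
For every scalar model, every $(n,d)$-design and all parameters, with
probability at least $1-1/n$,
$$
 \|\tilde\thetav-\thetav\|_\infty\le e^{C\sqrt{\ln n}}\big/\sqrt d .
$$
\end{theorem}

\noindent\textbf{Proof.}
The errors are bounded, so we may assume $d\ge R\ln n$. Let $\xi_e$ be the
centered vector $(t_1,t_2)$ of the edge $e$. By Taylor's formula,
\begin{equation}\label{strong}
 c|z_e-\theta_e|^2\le
 \langle\xi_e,z_e-\theta_e\rangle-\ell_e(z_e)+\ell_e(\theta_e)
 \le C|z_e-\theta_e|^2 .
\end{equation}
At stage $k$, give each free vertex $v$ the mass
$m_v=\nu_k(v)+\bar\nu_k(v)$, so that $\sum m_v\le2$. In the weighted sum of
the linear terms of~(\ref{strong}), the coefficient of $z_v-\theta_v$ is
$m_v\bar\xi_v$. Here $\bar\xi_v$ is a convex combination of independent,
centered, uniformly subexponential variables. Its weights are at most $1/d$ on
the support of $\nu_k$, and at most $(R^{-k}/d)/R^{-k-1}=R/d$ at a heavy
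vertex. By Bernstein's inequality, with probability at least $1-1/n$,
$$
 |\bar\xi_v|\le\chi:=C\sqrt{R\ln n/d}\qquad\text{for all }o,k,v .
$$

Put $\Delta_k^2=\sum_v\nu_k(v)(z_v^{(k)}-\theta_v)^2$, and let
$W^2\ge\Delta_k^2$ be the sum of $m_v(z_v^{(k)}-\theta_v)^2$ over the free
vertices. Compare the maximum of~(\ref{weighted}) with its value at the point
where the free variables equal the true parameters. The linear terms of the
fixed variables cancel, and~(\ref{strong}) gives
$$
 cW^2\le\sqrt2\,\chi W+C\Delta_{k+1}^2 .
$$
Hence $\Delta_k^2\le C(\chi^2+\Delta_{k+1}^2)$. Since
$\Delta_L^2\le CnR^{-L}\le C/n$, we obtain
$(\tilde\theta_o-\theta_o)^2=\Delta_0^2\le C^{L+1}R\ln n/d$. $\square$

For $d=\lceil n^\kappa\rceil$ the error is at most $d^{-1/2+o(1)}$, whatever
$\kappa>0$ and $p^*$ are. Up to the $o(1)$, this is the rate at a vertex of
degree $d$ when all the other parameters are known.

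\section{Applications}\label{application}

First we return to the model of~\cite{Bolla}. We also consider its
\textit{$m$-level version}, in which the weights take fixed values
$0<w_1<\dots<w_m<1$ with probabilities proportional to
$w^{a_i-1}(1-w)^{b_j-1}$. For $m\ge3$ this family is minimal, because the
points $(\ln w,\ln(1-w))$ lie on a strictly concave curve.

\begin{theorem}\label{t3}
\begin{itemize}
\item[(i)] For beta-distributed weights and any compact intervals
$A,B\subset(0,\infty)$, we have $p^*=\infty$. If $d\ge C\ln n$, then on every
$(n,d)$-design, with probability at least $1-1/n$, $\hat\thetav$ exists and
$$
 \|\hat\thetav-\thetav\|_\infty\le C\sqrt{\ln n/d},\qquad
 \|\hat\thetav-\thetav-\etav\|_\infty\le C\ln n/d .
$$
\item[(ii)] For any $m$-level version with $m\ge3$ and $A=B=[1,M]$, we have
$p^*\to2$ as $M\to\infty$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.}
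(i) A step has $\gamma=\psi'(\vartheta+\vartheta')$ and
$\alpha=\psi'(\vartheta)-\gamma$. With $\phi=1/\psi'$,
Proposition~\ref{digamma} and compactness give
$$
 \alpha\phi(\vartheta)-\gamma\phi(\vartheta')\ge c .
$$
So $\beta<\phi(\vartheta)/\phi(\vartheta')$, and no cycle is amplifying.
Moreover, if $v$ maximizes $|x_v|/\phi(\theta_v)$, then
$|(\I\x)_v|\ge cd_v\|\x\|_\infty$. Therefore Proposition~\ref{upper} of
Appendix B applies with $q=\infty$.

(ii) Let $\sigma_-$ and $\sigma_+$ be the absolute slopes
$|\Delta t_2/\Delta t_1|$ between the two lowest and between the two highest
levels. By the mean value theorem, $\sigma_-<w_2/(1-w_2)<\sigma_+$. Choose $R$
with $R/(1+R)>w_m$ and $1/(1+R)<w_1$, and consider the closed walk
$$
 a=KR,\qquad b=K,\qquad a'=KR^3,\qquad b'=KR^2 .
$$
On its four steps, the ratios of the sender to the receiver parameter are
$R,R^3,R,1/R$. The covariance matrix of $(t_1,t_2)$ is the sum, over pairs of
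levels, of the product of their probabilities and the matrix
$\Delta t\,\Delta t^T$. As $K\to\infty$, the two highest levels dominate this
sum on the first three steps, and the two lowest dominate it on the last one.
Hence all $r_k\to1$, and the $\beta_k$ tend to
$\sigma_+,1/\sigma_+,\sigma_+,1/\sigma_-$. Take $s_k=\tau\beta_k$ with
$\tau<1$ close to 1. By~(\ref{h}), $h_k\to1/\tau$, so the exponent tends to
$$
 2+\frac{4\ln(1/\tau)}{\ln(\sigma_+/\sigma_-)+4\ln\tau},
$$
which is arbitrarily close to 2. $\square$

Since always $p^*>2$, degrees $n^{1/3}$ suffice for consistency, and degrees
$n^{1/2}$ for normality, in every scalar model. By (ii), neither exponent can
be lowered, even for weights with three values.

Our second application is the \textit{Rasch model with $m$ categories}. Here
$w_{ij}\in\{1,\dots,m\}$, the parameters $a_i,b_j$ belong to
$X=\{x\in\R^m:\sum x_l=0\}$, and the probability of $w_{ij}=l$ is proportional
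to $\exp(a_{il}+b_{jl})$. The model does not change if one vector is added at
all senders and subtracted at all receivers, so $\hat\thetav$ is determined
only up to such a shift. Accordingly, $\etav$ denotes the solution of
$\I\etav=\xiv$ specified in Appendix A. A design is a
\textit{$\lambda$-expander} if its normalized Laplacian has spectral gap at
least $\lambda$, that is, if
\begin{equation}\label{gap}
 \sum_{uv\in E}(\phi_u-\phi_v)^2\ge
 \lambda\min_{\bar\phi\in\R}\sum_vd_v(\phi_v-\bar\phi)^2
 \qquad\text{for all }\phi\in\R^V .
\end{equation}
Then $\lambda_2\ge\lambda d$. So for $m=2$ and fixed $\lambda$,
Proposition~\ref{known} gives consistency as soon as $d/\ln^3n\to\infty$.

\begin{theorem}\label{t4}
Consider the Rasch model with $m\ge3$ categories. Fix $0<\kappa<1$, and let
$d=\lceil n^\kappa\rceil$ and $\zeta=(1-3\kappa)/2$.
\begin{itemize}
\item[(i)] Let $\kappa>1/3$ and $\lambda,M>0$. With probability tending to 1,
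uniformly over all $(n,d)$-designs that are $\lambda$-expanders and all
$\|\thetav\|_\infty\le M$, there is an ML estimate with
$$
 \|\hat\thetav-\thetav-\etav\|_\infty\le Cn^{\zeta}\ln n,\qquad
 \|\etav\|_\infty\le C\sqrt{\ln n/d}.
$$
\item[(ii)] There is a $\lambda>0$, depending only on $m$, with the following
property. For $\kappa<1/2$ and $\varepsilon>0$, there are a constant $M$,
$(n,d)$-designs that are $\lambda$-expanders, parameters with
$\|\thetav\|_\infty\le M$, and nonempty sets $S,S'$ of senders of degree
$O(d)$ such that, with probability tending to 1, $\hat\thetav$ exists and
$$
 |(\hat a_i-\hat a_{i'})-(a_i-a_{i'})|\ge c\min\{1,n^{\zeta-\varepsilon}\}
$$
for at least half of the pairs $(i,i')\in S\times S'$.
\end{itemize}
\end{theorem}
The proof is given in Appendix D.

Thus, over expanders with bounded parameters, the threshold is $\kappa=1/3$
for uniform consistency. It is $\kappa=1/2$ for asymptotic normality of the
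differences between senders of degree $O(d)$, by Lemma~\ref{cov} and the
argument following Theorem~\ref{t1}.

\section*{Appendix}

\subsection*{A. Properties of the information matrix}

In Appendices A and B the scalar and Rasch models are treated together. In
the latter, the coordinates $x_v$ lie in $X$, $|x_v|$ is the Euclidean norm,
and matrix entries are operators on $X$. Let $\D=\operatorname{diag}(d_v)$ and
$\vol U=\sum_{v\in U}d_v$. As the design is simple, $\vol V\ge d\,d_v$ for
every $v$. For $2\le q\le\infty$ we use the norms
$$
 \|\x\|_q=\Big(\sum_vd_v|x_v|^q\Big)^{1/q},\qquad
 \|\x\|_*=\max\{\|\x\|_\infty,\ d^{-2/q}\|\x\|_q\},
$$
where $\|\x\|_\infty=\max_v|x_v|$.

Let $\Pi$ be the $\D$-orthogonal projection onto $\ker\I$. It is zero in a
scalar model. In the Rasch model on a connected design its entries are
$\Pi_{vu}=\pm d_u/\vol V$, with the plus sign if $u$ and $v$ are on the same
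side. Put
$$
 \J=\I+\D\Pi,\qquad \etav=\J^{-1}\xiv .
$$
If $\y\perp\ker\I$, then $\Pi\J^{-1}\y=0$ and $\I\J^{-1}\y=\y$. In the Rasch
model this applies whenever $\y$ is a sum of edge contributions that are equal
at the two endpoints, as $\xiv$ is.

We shall work under the hypothesis
\begin{equation}
 \J\succeq c\D\qquad\text{and}\qquad
 \|\x\|_q\le C\|\D^{-1}\J\x\|_q\quad\text{for all }\x. \tag{H$_q$}
\end{equation}
For $q=2$ its first part implies the second. The first part holds in every
scalar model, since each edge has a uniformly positive definite covariance
matrix. It also holds in the Rasch model with bounded parameters on a
$\lambda$-expander. Indeed, there $\x^T\I\x\ge c\sum_{uv\in E}|x_u+x_v|^2$,
and~(\ref{gap}) applies after a change of sign at the receivers.

If $\mathbf g$ is a column of $\J^{-1}$ belonging to the vertex $v$, then
$\J\succeq c\D$ gives
\begin{equation}\label{green}
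 \|\mathbf g\|_2^2\le C/d_v,\qquad |g_u|\le C/\sqrt{d_ud_v}.
\end{equation}

\begin{lemma}\label{lq}
In a scalar model, (H$_q$) holds for every $q\in[2,p^*)$, uniformly over all
designs and parameters.
\end{lemma}

\noindent\textbf{Proof.}
Choose $q'\in(q,p^*)$ and let $\rho=r_0^{(q'-q)/(q'-2)}<1$. On the steps
define the continuous function
$$
 g(\vartheta,\vartheta')=\frac1\rho\max_{0\le s\le\beta}
 s^{q-1}\frac{\gamma-\alpha s}{\alpha'-\gamma s}.
$$
Every cycle satisfies $\prod s_k^{q'-2}\le\prod h_k$. So, by~(\ref{h}), a
cycle of period $\ell$ has $\prod(s_k^{q-2}/h_k)\le\rho^{2\ell}$. Hence the
product of $g$ along any closed walk is at most $\rho$.

We claim that the products of $g$ along all walks are bounded. Call a step
\textit{large} if $g\ge1$. By uniform continuity, $A$ and $B$ can be divided
into finitely many cells, $N$ say, such that moving the endpoint of a large
step within its cell multiplies $g$ by at least $\rho$. Take the first large
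step of a walk, and the last large step that ends in the same cell. If they
differ, the steps after the former, up to and including the latter, form a
closed walk once the final endpoint is moved. So their product is at most 1.
Repeat the argument on the rest of the walk, where no large step ends in this
cell. It follows that the whole product is at most $\max\{1,\max g\}^N$.

As in the usual construction of potentials, let $\omega(\vartheta)$ be the
supremum of the products along the walks ending at $\vartheta$, the empty walk
included. Then $1\le\omega\le C$ and
$\omega(\vartheta)g(\vartheta,\vartheta')\le\omega(\vartheta')$. For every
step and $x,y\ge0$ we have
\begin{equation}\label{edge}
 \omega(\vartheta)x^{q-1}(\alpha x-\gamma y)
 +\omega(\vartheta')y^{q-1}(\alpha'y-\gamma x)\ge c(x^q+y^q).
\end{equation}
Indeed, if $\alpha x<\gamma y$, then the definition of $g$ with $s=x/y$ shows
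that the first term is at least $-\rho$ times the second. The second is at
least $(\alpha'-\gamma^2/\alpha)y^q$, and $x\le Cy$. The case
$\alpha'y<\gamma x$ is symmetric. If both brackets are nonnegative, replace
$\omega$ by 1. The two terms cannot both vanish when $x+y=1$, because
$\alpha x^2-2\gamma xy+\alpha'y^2>0$. So~(\ref{edge}) follows by compactness
and homogeneity.

Summing~(\ref{edge}) over the edges gives
$$
 c\|\x\|_q^q\le\sum_v\omega(\theta_v)|x_v|^{q-2}x_v(\I\x)_v
 \le C\|\x\|_q^{q-1}\|\D^{-1}\I\x\|_q .\quad\square
$$

\begin{lemma}\label{smooth}
Under (H$_q$) we have $\|\J^{-1}\D\y\|_*\le C\|\y\|_*$.
\end{lemma}

\noindent\textbf{Proof.}
Only the maximum norm of $\x=\J^{-1}\D\y$ has to be bounded. Since
$\I_{vv}\succeq cd_v$, the equation at $v$ gives
$$
 c|x_v|\le|y_v|+\frac1{d_v}\sum_{u\sim v}|x_u|+|(\Pi\x)_v| .
$$
By H\"older's inequality, each of the last two terms is at most
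$d^{-2/q}\|\x\|_q\le C\|\y\|_*$. $\square$

The next lemma is a version of the variance bound in~\cite{Jochmans}. Let
$\I_0$ be the block diagonal matrix with blocks $\I_{vv}$.

\begin{lemma}\label{cov}
If $\J\succeq c\D$, then all entries of $\operatorname{Cov}\etav-\I_0^{-1}$
are $O(d^{-2})$.
\end{lemma}

\noindent\textbf{Proof.}
We have $\operatorname{Cov}\etav=\J^{-1}\I\J^{-1}=\J^{-1}-\Pi\D^{-1}$, and the
entries of $\Pi\D^{-1}$ are $\pm1/\vol V=O(d^{-2})$. Write
$\I_0^{-1/2}\J\I_0^{-1/2}=\mathrm{Id}+W$. Then
$$
 |W_{uv}|\le C\left(\frac{1_{u\sim v}}{\sqrt{d_ud_v}}
 +\frac{\sqrt{d_ud_v}}{\vol V}\right),
$$
so the entries and the squared row norms of $W$ are $O(1/d)$. The operator
norm of $(\mathrm{Id}+W)^{-1}$ is bounded, and
$$
 (\mathrm{Id}+W)^{-1}-\mathrm{Id}=-W+W(\mathrm{Id}+W)^{-1}W .
$$
So this matrix has entries $O(1/d)$. Multiply it by $\I_0^{-1/2}$ on both
sides. $\square$

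\subsection*{B. Expansions of the ML estimate}

For $\deltav=\hat\thetav-\thetav$, the ML equation reads
\begin{equation}\label{ml}
 \I\deltav+Q(\deltav)=\xiv ,
\end{equation}
where $Q$ is the Taylor remainder of the mean of $\tv$. Its quadratic part is
$$
 Q_2(\deltav)_v=\frac12\sum_{e\ni v}\nabla_v\nabla^2Z_e[\delta_e,\delta_e],
$$
where $Z_e$ is the log-partition function of the edge $e$, and $\delta_e$ is
the pair of coordinates at its endpoints. The values of $Q$ and $Q_2$ are
orthogonal to $\ker\I$. For small $\|\deltav\|_\infty$, an edge contributes
$O(|\delta_e|^2)$ to $Q$ and $O(|\delta_e|^3)$ to $Q-Q_2$. Averaging over
neighbors does not increase $\|\cdot\|_*$, so such edgewise bounds pass to
this norm. For example, $\|\D^{-1}Q(\deltav)\|_*\le C\||\deltav|^2\|_*$, where
$|\deltav|^2$ has coordinates $|\delta_v|^2$.

\begin{proposition}\label{upper}
Assume (H$_q$) on an $(n,d)$-design, and let $\chi=d^{-1}(n/d)^{1/q}\ln n$ be
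at most a sufficiently small constant. With probability at least $1-1/n$, we
have $\|\etav\|_\infty\le C\sqrt{\ln n/d}$, and~(\ref{ml}) has a solution with
$\|\deltav-\etav\|_\infty\le C\chi$.
\end{proposition}

\noindent\textbf{Proof.}
As $d\ge\ln n$, Bernstein's inequality and~(\ref{green}) give, with the stated
probability,
\begin{equation}\label{bern}
 |\eta_v|\le C\sqrt{\ln n/d_v}\qquad\text{for all }v .
\end{equation}
This implies $\||\etav|^2\|_*\le C\chi$, since
$\sum_vd_v^{1-q}\le nd^{1-q}$ for finite $q$. By Lemma~\ref{smooth}, the
continuous map $\z\mapsto-\J^{-1}Q(\etav+\z)$ has values of norm at most
$C(\chi+\|\z\|_*^2)$. So it maps the ball $\|\z\|_*\le2C\chi$ into itself.
Brouwer's theorem gives a fixed point, and $\deltav=\etav+\z$
solves~(\ref{ml}). $\square$

For the lower bounds we need the second order term. Define the deterministic
vector $\muv$ by
\begin{equation}\label{mu}
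 \mu_v=\frac12\sum_{e\ni v}\sum_{u\in e}
 \nabla_v\operatorname{tr}\left(\I_{uu}^{-1}\nabla_u^2Z_e\right),
\end{equation}
where $\I_{uu}$ is not differentiated. The term belonging to $u$ is
$O(1/d_u)$. By Lemma~\ref{cov},
\begin{equation}\label{mean}
 |\E Q_2(\etav)_v-\mu_v|\le Cd_v/d^2 .
\end{equation}
We expect the bias $\x$ to satisfy $\I\x+\muv\approx0$. The next lemma shows
that the random part of the second order term is not amplified.

\begin{lemma}\label{fluct}
Let $\J\succeq c\D$ and $\y=-\J^{-1}[Q_2(\etav)-\E Q_2(\etav)]$. Then
$(\E|y_v|^j)^{1/j}\le C_j/d$ for all $v$ and $j\ge2$.
\end{lemma}

\noindent\textbf{Proof.}
Up to sign and centering, a coordinate of $y_v$ is
$\langle\mathbf g,Q_2(\etav)\rangle=\etav^TH\etav$, with $\mathbf g$ as
in~(\ref{green}). Here $H_{uu}=O(\sum_{e\ni u}|g_e|)$, the entry belonging to
an edge $e$ is $O(|g_e|)$, and the other entries vanish. By the
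Cauchy--Schwarz inequality, the Hilbert--Schmidt norm satisfies
$$
 \|\D^{-1/2}H\D^{-1/2}\|_{HS}^2\le\frac Cd\sum_e|g_e|^2
 =\frac Cd\|\mathbf g\|_2^2\le\frac C{d^2}.
$$
The linear map from the independent edge variables $(\xi_e)$ to
$\D^{1/2}\etav$ has bounded operator norm. So we have a quadratic form in
$(\xi_e)$ with Hilbert--Schmidt norm $O(1/d)$. After centering, its $L^j$-norm
is at most $C_j$ times this norm, cf.~\cite{Whittle}. To see this, apply
Burkholder's inequality $\|\sum Y_i\|_{L^j}^2\le C_j\sum\|Y_i\|_{L^j}^2$ for
martingale differences, once to the diagonal part and twice to the
off-diagonal part. $\square$

\begin{proposition}\label{lower}
Fix $2\le q<p<3q/2$ and $\Lambda>1$. Consider designs of minimum degree at
least $d\to\infty$ that satisfy (H$_q$) and are partitioned into levels
$V_0,\dots,V_L$ with $\vol V_k\asymp d^2\Lambda^k$. Put
$\chi=\Lambda^{L/p}/d$. Suppose that a deterministic vector $\x$ satisfies
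\begin{align}
 |x_v|&\le C\chi\Lambda^{-k/p} &&(v\in V_k,\ k\ge0),\label{size}\\
 |(\I\x+\muv)_v|&\le Cd_v\left(\Lambda^{-k/2}d^{-1}+d^{-2}\right)
 &&(v\in V_k,\ k\ge1).\label{defect}
\end{align}
There is a constant $\chi_0\in(0,1]$ such that, if
$d^{-1/2+\varepsilon}\le\chi\le\chi_0$ for some fixed $\varepsilon>0$, then
with probability tending to 1 equation~(\ref{ml}) has a solution with
$$
 \Big(\frac1{\vol V_k}\sum_{v\in V_k}d_v|\delta_v-x_v|^q\Big)^{1/q}
 \le\left(C\Lambda^{-k/q}+o(1)\right)\chi\qquad\text{for all }k .
$$
\end{proposition}

\noindent\textbf{Proof.}
Let $N=\Lambda^L\le d^p$. The number of vertices is $O(d^{p+1})$. Fix
$\iota\in(0,\varepsilon)$ with $p/q+3\iota\le3/2$. By~(\ref{bern}) and
Lemma~\ref{fluct}, with probability tending to 1,
$$
 \|\etav\|_\infty\le d^{-1/2+\iota},\qquad\|\y\|_\infty\le d^{-1+\iota}.
$$
The choice of $\iota$ gives
\begin{equation}\label{room}
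 N^{1/q}d^{-3/2+3\iota}=\chi N^{1/q-1/p}d^{-1/2+3\iota}\le\chi .
\end{equation}
Every vector satisfies $\|\cdot\|_*\le CN^{1/q}\|\cdot\|_\infty$. Since
$q<p<2q$, summing geometric series in~(\ref{size}) gives
$$
 \|\x\|_*\le CN^{1/q}/d,\qquad\||\x|^2\|_*\le C\chi^2 .
$$
On $V_0$ we have $|(\I\x+\muv)_v|\le Cd_v\chi$. Together with~(\ref{mean})
and~(\ref{defect}), this yields
$$
 \|\D^{-1}(\I\x+\E Q_2(\etav))\|_*
 \le C\left(\chi+L^{1/q}d^{-1}+N^{1/q}d^{-2}\right)\le C\chi .
$$

Now $\deltav=\etav+\x+\y+\z$ solves~(\ref{ml}) if
\begin{equation}\label{fix}
 \z=-\J^{-1}\left[\I\x+\E Q_2(\etav)+Q(\deltav)-Q_2(\etav)\right].
\end{equation}
With $\mathbf r=\x+\y+\z$, an edge contributes
$O(|\eta_e||r_e|+|r_e|^2+|\eta_e|^3)$ to $Q(\deltav)-Q_2(\etav)$. By
Lemma~\ref{smooth}, (\ref{room}) and the above bounds, the right side
of~(\ref{fix}) has norm at most
$$
 C\left(\chi+d^{-1/2+\iota}\|\z\|_*+\|\z\|_*^2\right).
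$$
For small $\chi_0$ and large $d$, Brouwer's theorem gives a solution with
$\|\z\|_*\le2C\chi$. The degree-weighted $q$th power mean of $|z_v|$ over
$V_k$ is then $O(\chi\Lambda^{-k/q})$, while $\|\etav+\y\|_\infty=o(\chi)$.
$\square$

\subsection*{C. Proof of Theorem~\ref{t1}}

Part (i) follows from Lemma~\ref{lq} and Proposition~\ref{upper}, with
$q<p^*$ chosen so that $1/q$ is close to $1/p^*$.

In part (ii) we have $p^*<\infty$. Take an amplifying cycle whose exponent $p$
is so close to $p^*$ that $p<3p^*/2$ and
$$
 \frac{1-\kappa}p-\kappa>\max\{-\kappa/2,\ \zeta-\varepsilon\}.
$$
Choose $q\in[2,p^*)$ with $p<3q/2$. By Lemma~\ref{lq}, (H$_q$) holds. We
construct a design to which Proposition~\ref{lower} applies.

\textit{A source of bias.} Subscripts of $Z$ denote derivatives. There are a
sender value $a$ on the cycle and a $b_*\in B$ with
\begin{equation}\label{source}
 \frac{\partial}{\partial b}\left(\frac{Z_{ab}}{Z_{bb}}\right)(a,b_*)\ne0 .
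\end{equation}
Otherwise, for each sender value $a$ on the cycle, the coefficient $\beta$ of
the step $(b,a)$ would not depend on $b$. The product of the coefficients of
two consecutive steps $(b,a)$ and $(a,b')$ would then be the squared
correlation at $(a,b')$, and the cycle could not be amplifying. Index the
cycle so that $\vartheta_0=a$, and let $L$ be a positive multiple of its
period $\ell$.

\textit{The design.} Define $\Lambda>1$ by $\Lambda^\ell=(\prod s_k)^p$, and
positive numbers $e_k$ by $e_0=1$ and
\begin{equation}\label{balance}
 e_k(\gamma_k/s_k-\alpha_k)=e_{k-1}(\alpha'_{k-1}-\gamma_{k-1}s_{k-1}).
\end{equation}
By~(\ref{h}) and~(\ref{p}), $e_k$ is multiplied by
$\prod s_k^2h_k=\Lambda^\ell$ over a period. Thus $e_k\asymp\Lambda^k$.

Two sets of sizes $n'$ and $n''$ can be joined by a simple biregular graph
with any number of edges that is a common multiple of $n'$ and $n''$ and at
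most $n'n''$. To do so, give the vertices of the first set consecutive blocks
of neighbors in a cyclic order of the second.

For $0\le k\le L$, let $P_k$ consist of $n_k$ vertices with parameter
$\vartheta_k$, where $n_k$ is the least power of 2 not below
$R^2d\Lambda^{k/2}$. For $k<L$, join $P_k$ to $P_{k+1}$ biregularly by $E_k$
edges, where $E_k$ is the least multiple of $n_{k+1}$ not below $R^3d^2e_k$.
If the constant $R$ is large, then $dn_{k+1}\le E_k\le n_kn_{k+1}$. So this is
possible, and all degrees are at least $d$.

Let $E_L$ be the least multiple of $dn_L$ not below $E_{L-1}$. Join $P_L$
biregularly to a set $U$ of $E_L/d$ receivers, each of degree $d$ and with
parameter $b_*$. The levels are $V_k=P_k$ for $k<L$, and $V_L=P_L\cup U$. They
satisfy $\vol V_k\asymp d^2\Lambda^k$. The degrees in $P_k$ are of order
$d\Lambda^{k/2}$, and there are $O(d\Lambda^L)$ vertices. The relative
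rounding error of $E_k$ is $O(\Lambda^{-k/2}/d)$ for $k<L$, and
$E_L/E_{L-1}=1+O(\Lambda^{-L/2})$.

\textit{The bias.} Let $\x$ equal $x_k$ on $P_k$ and $x_U$ on $U$. For $k<L$
put $x_k=\mp s_kx_{k+1}$, with the sign opposite to that of $Z_{ab}$ on the
$k$th step. For $0<k<L$ and $v\in P_k$,
$$
 n_k(\I\x)_v=x_k\left[E_{k-1}(\alpha'_{k-1}-\gamma_{k-1}s_{k-1})
 -E_k(\gamma_k/s_k-\alpha_k)\right],
$$
which vanishes up to the rounding errors by~(\ref{balance}). Let
$F=\alpha'_{L-1}-\gamma_{L-1}s_{L-1}>0$, and determine $x_L$ and $x_U$ from
\begin{equation}\label{end}
\begin{aligned}
 (F+Z_{aa})x_L+Z_{ab}x_U+\frac{Z_{abb}}{2dZ_{bb}}&=0,\\
 Z_{ab}x_L+Z_{bb}x_U+\frac{Z_{bbb}}{2dZ_{bb}}&=0,
\end{aligned}
\end{equation}
with the derivatives taken at $(a,b_*)$. Eliminating $x_U$, we get
$$
 \left(F+Z_{aa}-\frac{Z_{ab}^2}{Z_{bb}}\right)x_L
 =-\frac1{2d}\,\frac{\partial}{\partial b}\left(\frac{Z_{ab}}{Z_{bb}}\right).
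$$
The bracket on the left is positive. By~(\ref{source}), $|x_L|\asymp1/d$, and
also $x_U=O(1/d)$. Therefore
\begin{equation}\label{profile}
 |x_k|\asymp\Lambda^{(L-k)/p}/d=\chi\Lambda^{-k/p},
\end{equation}
and~(\ref{size}) holds.

The last terms in~(\ref{end}) are the contributions, per edge, of the terms
$u\in U$ in~(\ref{mu}). At level $k$, all other terms of~(\ref{mu}) are
$O(\Lambda^{-k/2}/d)$ per edge. For $\chi\le1$, the same bound holds for the
effect of the rounding errors. This proves~(\ref{defect}).

\textit{Conclusion.} Let $L$ be the largest multiple of $\ell$ with
\begin{equation}\label{L}
 \Lambda^L\le\min\{cn/d,\ (\chi_0d)^p\},
\end{equation}
where $c$ is so small that the design has at most $n$ vertices. Then
$\chi\asymp\min\{1,n^{(1-\kappa)/p-\kappa}\}$, and Proposition~\ref{lower}
applies. Since $q<p$, we can fix $k$ so large that the error bound of that
proposition is eventually below $|x_k|/4$, in view of~(\ref{profile}). By
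Markov's inequality, $|\delta_v|\ge|x_k|/2\ge c\chi$ on at least half of
$S=P_k$. These vertices have degree $O(d)$. $\square$

\subsection*{D. Proof of Theorem~\ref{t4}}

Part (i) is Proposition~\ref{upper} with $q=2$. For part (ii) we use
Proposition~\ref{lower} with $q=2$.

Let $e_1,\dots,e_m$ be the standard basis of $\R^m$. Parameters are given by
vectors of $\R^m$, to be projected onto $X$. Let $\bm\pi(\vartheta)$ be the
probability vector proportional to $(\exp\vartheta_l)_l$, and let
$\Sigma(\vartheta)=\operatorname{diag}\bm\pi-\bm\pi\bm\pi^T$. Inverses are
taken on $X$ and extended by zero on the constant vectors. We have
$$
 (\I\x)_v=\sum_{u\sim v}\Sigma(\theta_u+\theta_v)(x_u+x_v).
$$

\textit{The amplifying part.} Below, $\{i,j,l\}=\{1,2,3\}$. Put
$f_{ij}=e_i-e_j$ and $\Sigma_{ij}=\Sigma(K(e_i+e_j))$. Let $\pi$ and $\pi'$ be
the large and the small entry of $\bm\pi(K(e_i+e_j))$, and let
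$\alpha=\pi+\pi'-(\pi-\pi')^2$. Direct calculation gives
\begin{equation}\label{ident}
 f_{il}+f_{lj}=f_{ij},\qquad \Sigma_{ij}f_{ij}=\pi f_{ij},\qquad
 (\Sigma_{il}+\Sigma_{lj})f_{ij}=\alpha f_{ij}.
\end{equation}
For $3/2<s<2$ define
$$
 \Lambda=\frac{\pi(2-s)}{\pi/s-\alpha},\qquad p=\frac{\ln\Lambda}{\ln s}.
$$
As $K\to\infty$, we have $\pi\to1/2$, $\alpha\to1/4$ and $\Lambda\to2s>s^2$.
Taking first $s$ close to 2 and then $K$ large, we obtain $3<\Lambda<5$,
$2<p<3$ and $(1-\kappa)/p-\kappa>\max\{-\kappa/2,\zeta-\varepsilon\}$.

Let $n_k=\lceil4d\Lambda^{k/2}\rceil$. Each level $k=0,\dots,L$ contains three
classes $P_k(f)$ of $n_k$ senders with parameter 0. Their \textit{types} $f$
are $f_{12},f_{23},f_{31}$ for even $k$, and the negatives of these for odd
$k$. For $k<L$, the \textit{children} of $P_k(f_{ij})$ are $P_{k+1}(f_{il})$
and $P_{k+1}(f_{lj})$. For each parent at level $k$ and each of its children,
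of type $f_{i'j'}$ say, add to level $k$ a class of $n_k$ receivers with
parameter $K(e_{i'}+e_{j'})$. Join it completely to the parent and to the
child.

Put $x_v=c_kf$ on $P_k(f)$, where $c_k=c_*s^{L-k}/d$ and $c_*>0$ is a small
constant. At each receiver just added, let $x_v$ be minus the average of $\x$
over its neighbors, so that $(\I\x)_v=0$. For $k>0$ the parents of
$P_k(f_{ij})$ have types $f_{il}$ and $f_{lj}$. Hence, with
$E_k=n_k^2n_{k+1}/(n_k+n_{k+1})$, the identities~(\ref{ident}) give, for
$0<k<L$ and $v\in P_k(f)$,
\begin{equation}\label{rbalance}
 n_k(\I\x)_v=\left[E_{k-1}\pi(2-s)-E_k(\pi/s-\alpha)\right]c_kf .
\end{equation}
Since $E_k=\Lambda E_{k-1}(1+O(1/n_k))$, the bracket is $O(E_k/n_k)$.

\textit{The source of bias.} At level $L$ only the first term
of~(\ref{rbalance}) is present. It equals $n_L^2Fc_Lf$ with $0<F\le1$, and we
balance it by means of receivers of low degree. For $h=1,\dots,m-1$ let
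$$
 S_h=\left(\Sigma(0)+\Sigma(e_h)\right)^{-1},\quad
 T_h=\left(\Sigma(0)^{-1}+\Sigma(e_h)^{-1}\right)^{-1},\quad
 \sigma_h=S_h\left(\bm\pi(e_h)-\bm\pi(0)\right).
$$
The vector $T_h\sigma_h\in X$ is nonzero and invariant under the permutations
of the coordinates that fix $h$. So it is a nonzero multiple of the projection
of $e_h$, and these $m-1$ vectors form a basis of $X$. For each type $f$ at
level $L$, define numbers $\tau_{hf}$ by
\begin{equation}\label{tune}
 Fc_Lf+\sum_hT_h\left(c_Lf+\frac{\tau_{hf}}{2d}\,\sigma_h\right)=0 .
\end{equation}
They depend linearly on $f$, and the three types sum to zero, so
$\sum_f\tau_{hf}=0$. Choose $c_*$ so small that $|\tau_{hf}|\le1/2$, and put
$d_{hf}=\lceil2d/(1+\tau_{hf})\rceil\in[d,4d]$.

Add to level $L$ classes $H_h$ of $n_L$ senders with parameter $e_h$, and
classes $U_{hf}$ of receivers with parameter 0. The size of $U_{hf}$ is the
least multiple of $n_L$ not below $n_L^2/d_{hf}$. Join $U_{hf}$ biregularly to
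$P_L(f)$ and to $H_h$, giving each receiver $d_{hf}$ neighbors in each of the
two classes. Each of these joins has between $n_L^2$ and $n_L^2+4dn_L$ edges.

For $u\in U_{hf}$ we have $\I_{uu}^{-1}=S_h/d_{hf}$. Also,
$$
 \frac12\nabla_\vartheta\operatorname{tr}\left(S_h\Sigma(\vartheta)\right)
 =\Sigma(\vartheta)\left(\mathbf s_h-S_h\bm\pi(\vartheta)\right),
$$
where $\mathbf s_h$ is half the diagonal of $S_h$. Put $x_v=\sigma_h/(2d)$ on
$H_h$, and $x_v=x_{hf}$ on $U_{hf}$. Count only the terms of~(\ref{mu}) with
$u\in U_{hf}$. Then an edge from $U_{hf}$ to $P_L(f)$, respectively to $H_h$,
contributes
$$
\begin{aligned}
 \varphi_{hf}&=\Sigma(0)\left[c_Lf+x_{hf}
   +\left(\mathbf s_h-S_h\bm\pi(0)\right)/d_{hf}\right],\\
 \varphi'_{hf}&=\Sigma(e_h)\left[\sigma_h/(2d)+x_{hf}
   +\left(\mathbf s_h-S_h\bm\pi(e_h)\right)/d_{hf}\right]
\end{aligned}
$$
to $\I\x+\muv$ at both of its endpoints. Choose $x_{hf}\in X$ so that
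$\varphi'_{hf}=-\varphi_{hf}$. Then $x_{hf}=O(1/d)$ and
$$
 \varphi_{hf}=T_h\left(c_Lf-\frac{\sigma_h}{2d}+\frac{\sigma_h}{d_{hf}}\right)
 =T_h\left(c_Lf+\frac{\tau_{hf}}{2d}\,\sigma_h\right)+O(d^{-2}).
$$
The contributions cancel exactly at $U_{hf}$. They cancel at $P_L(f)$
by~(\ref{tune}), and at $H_h$ because $\sum_ff=0$ and $\sum_f\tau_{hf}=0$, in
both cases up to $O(\Lambda^{-L/2}d^{-1}+d^{-2})$ per edge.

The vertices at level $k$ outside the classes $U_{hf}$ have degree of order
$n_k$. So the remaining terms of~(\ref{mu}) are $O(\Lambda^{-k/2}/d)$ per
edge. Together with~(\ref{rbalance}), this proves~(\ref{defect}) for
$\chi\le1$. Moreover, $c_k=c_*\chi\Lambda^{-k/p}$, so~(\ref{size}) holds. All
degrees are at least $d$, level $k$ has volume of order $d^2\Lambda^k$, and
there are $O(d\Lambda^L)$ vertices.

\textit{The spectral gap.} In this paragraph the constants depend only on $m$.
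Let $\phi\in\R^V$. Denote the left side of~(\ref{gap}) by $\mathcal E$, and the
part coming from the edges at the receivers of level $k<L$ by $\mathcal E_k$.
A complete join of two classes of sizes $n',n''$ contributes $n'n''$ times the
sum of the two variances of $\phi$ and the squared difference of its two
means. Let $\bar\phi$ be the mean on one of the classes $P_L(f)$, and let
$M_k$ be the largest distance from $\bar\phi$ of the means on the classes
$P_k(f)$. Then
$$
 M_k\le M_{k+1}+2\sqrt{\mathcal E_k}/n_k,\qquad
 M_L\le4\sqrt{\mathcal E_{L-1}}/n_{L-1},
$$
the latter because any two classes $P_L(f)$ have a common parent. Since
$n_k/n_j\le C\,3^{-(j-k)/2}$ for $j\ge k$, Young's convolution inequality gives
$\sum_kn_k^2M_k^2\le C\mathcal E$. The classes at level $k$ have volume
$O(n_k^2)$. Therefore $\sum d_v(\phi_v-\bar\phi)^2\le C\mathcal E$, where the
sum runs over the classes $P_k(f)$ and the receivers between them. Using
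$$
 (\phi_u-\bar\phi)^2\le2(\phi_u-\phi_v)^2+2(\phi_v-\bar\phi)^2
$$
on edges, we extend this bound first to the vertices of the $U_{hf}$, half of
whose edges go to $P_L(f)$, and then to the $H_h$. This proves~(\ref{gap})
with $\lambda=\lambda(m)$, and hence (H$_2$).

\textit{Conclusion.} Let $L$ be the largest integer satisfying~(\ref{L}), and
apply Proposition~\ref{lower}. Let $S=P_k(f)$ and $S'=P_k(f')$ with $f\ne f'$.
Each of them carries a share of $\vol V_k$ that is bounded below. Since $p>2$,
we can fix $k$ so large that $|\delta_v-x_v|\le c_k/2$ on at least three
quarters of $S$ and of $S'$. As $|f-f'|=\sqrt6$, we get
$|\delta_u-\delta_v|\ge c_k\ge c\chi$ for more than half of the pairs
$(u,v)\in S\times S'$. These differences are the same for all ML estimates.
$\square$

\end{document}
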